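# PCTL\* Is Expressively Complete for Recurrent Bounded-Memory Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PCTL\* specification for a Markov decision process (MDP) singles out a set of stochastic policies. When the memory of the policies is fixed in advance, this set is semialgebraic: it is described by polynomial constraints on the action probabilities. We ask for the converse. Given the MDP and the memory, which constraints come from a formula? All constants are assumed rational. For policies that induce an irreducible Markov chain, we show that a set is definable in PCTL\* if and only if it is semialgebraic and closed under bisimilarity. States and memory need not be visible in the labels. For policies that induce a single bottom component, we show that every polynomial constraint on long-run frequencies is a Boolean combination of probabilistic LTL constraints. Finally, for Markovian policies of full support on a graph with named vertices, we determine exactly which graphs make all semialgebraic sets definable.

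## 1 Introduction

In policy synthesis, a user describes the acceptable behaviours of an agent by a formula, and an algorithm searches for a policy that satisfies it. Baumgartner, Thiébaux and Trevizan [5] study this problem for MDPs and the logic PCTL\*. They fix the memory of the policy beforehand, so that only finitely many action probabilities remain unknown, and they translate the formula into nonlinear programs over these unknowns.

In this paper we ask whether such a translation can be reversed, without changing the MDP. At first sight the target language is much richer than the source. PCTL\* compares a probability only with a constant. It has no syntax for comparing two probabilities, for multiplying them, or for taking long-run averages. It seems unable to say *"the share of time spent working exceeds the square of the share spent recharging"*. Moreover, a formula sees only the labels of states, and never sees the memory of the policy.

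We show that, for a fixed memory, none of this limits the logic on *recurrent* policies, those under which the initial state and mode recur. Every semialgebraic set of recurrent policies that respects bisimilarity is defined by a formula, and the single operator $\mathbf P_{>1/2}$ suffices. Constraints on long-run frequencies, such as the one above, need no nesting of this operator. For them it is enough that the policy induces one bottom component. We also show that recurrence cannot be dropped from the first result, and we locate the exact boundary for Markovian policies of full support on graphs with named vertices.

The constructions proceed as follows. A matrix identity provides an LTL formula that behaves as a fair coin, whatever the transition probabilities are, provided the labels remain random in the long run. With the coin, a formula can compare two probabilities. Comparing the current state with the next state that looks the same then lets us run a partition refinement algorithm inside the logic. This gives names to the bisimilarity classes, after which polynomials can be evaluated by repeated sampling. Without nested operators no such names are available. For frequencies we therefore construct signed combinations of words that restart the chain in its stationary distribution.

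### Related Work

The direction from formulas to polynomials is well understood [5, 8, 15]. In the other direction, Chonev [7] and Junges *et al.* [11] encode polynomial constraints in Markov models to prove hardness results. They build a model for each constraint and use a simple reachability property. Here the model is arbitrary and given, and only the formula may vary.

Probabilistic logics, including PCTL\*, characterize bisimilarity [2, 14]. These results separate two given states by a formula that depends on their transition probabilities. They do not give one formula for a continuum of policies. Expressive completeness in the style of van Benthem is known for CTL\* [17]. For probabilistic modal logic, Wild *et al.* [22] prove an approximation theorem, and they discuss an earlier exact result that needs infinite conjunctions. Those theorems cover models of all sizes. We bound the size and obtain exact definability by finite formulas. Long-run frequencies are usually handled by extending the specification language [10, 13]. To our knowledge, the sets of policies definable in PCTL\* have not been characterized before.

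Several of our tools have older relatives. Fair coins from observable sources go back to von Neumann [20], Elias [9] and Blum [6]. The closest result is that of Mossel and Peres [18]: from independent tosses of a $p$-coin, finite automata simulate exactly the rational functions over $\mathbb Q$ from $(0,1)$ to $(0,1)$. See [21] for several parameters. Exact stationary sampling is possible when states are observable [16]. Navascués and Vértesi [19] apply matrix identities to matrix product states, and their cut-and-glue operators resemble the restarts of Section 3.5. Our existence proof for restarts adapts the standard argument that domains of subexponential growth satisfy the Ore condition [12].

## 2 Preliminaries

We refer to [3] for background. Fix a finite set $AP$ of atomic propositions and let $\Sigma=2^{AP}$. A *chain* $(V,Q,L)$ consists of a finite set of states $V$, a stochastic matrix $Q$, and a labelling $L\colon V\to\Sigma$. Its graph has an edge for each positive entry of $Q$. A *run* is an infinite path, and its *trace* is its sequence of labels. Positions start at $0$.

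We write SCC for strongly connected component and BSCC for bottom SCC. A chain is *irreducible* if its graph is strongly connected, and a *unichain* if it has exactly one BSCC.

For $a\in\Sigma$, let $Q_a$ be $Q$ with the rows of all states not labelled $a$ set to zero. For a word $w=a_1\cdots a_k$ let $Q_w=Q_{a_1}\cdots Q_{a_k}$. Thus $Q_w(s,t)$ is the probability, starting from $s$, that the trace begins with $w$ and the state at position $k$ is $t$. A unichain has a unique stationary distribution $\nu$. The *frequency* of $w$ is
$$\langle w\rangle=\nu Q_w\mathbf 1,$$
where $\mathbf 1$ is the all-ones column vector.

### 2.1 Definable Sets of Policies

State formulas $\phi$ and path formulas $\psi$ of PCTL\* are given by
$$\phi::=\mathit{true}\mid a\mid\phi\wedge\phi\mid\neg\phi\mid\mathbf P_{\sim z}\,\psi,\qquad \psi::=\phi\mid\psi\wedge\psi\mid\neg\psi\mid\mathbf X\psi\mid\psi\,\mathbf U\,\psi,$$
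where $a\in AP$, ${\sim}\in\{<,\le,>,\ge\}$, and $z\in[0,1]$ is rational. The semantics and the derived operators $\mathbf F,\mathbf G$ are standard. We write $\Pr_s(\psi)$ for the probability that a run from $s$ satisfies $\psi$.

An *LTL formula* is a path formula without $\mathbf P$. A *flat formula* is a Boolean combination of formulas $\mathbf P_{\sim z}\psi$ with $\psi$ in LTL. A word $w$ also denotes the LTL formula saying that the trace begins with $w$. We identify a state formula with the set of states satisfying it, and abbreviate
$$\mathrm{at}_C\,\psi:=\neg C\;\mathbf U\;(C\wedge\psi).$$
This says that $\psi$ holds at the first visit to $C$. In complexity statements, repeated subformulas are shared.

As in [5], fix an MDP $(S,s_{\rm init},A,P,L)$ and a memory $(M,\mathrm{start},\Delta)$, where $M$ is a finite set of modes, $\mathrm{start}\colon S\to M$ and $\Delta\colon M\times S\to M$. We assume that $P$ is rational. A *policy* is a real vector $\mathrm{act}$ that gives, for each $(m,s)$, a distribution on the actions enabled in $s$. It induces a chain on $M\times S$ with initial state $(\mathrm{start}(s_{\rm init}),s_{\rm init})$. The state $(m,s)$ has label $L(s)$ and moves to $(\Delta(m,s),t)$ with probability $\sum_\alpha\mathrm{act}(m,s,\alpha)P(t\mid s,\alpha)$.

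A policy *satisfies* $\phi$ if its initial state does. Two policies are *bisimilar* if their initial states are. Recall that a bisimulation is an equivalence relation under which related states have the same label and the same probability of moving into each class.

A policy is *recurrent* if the reachable part of its chain is irreducible, and *unichain* if that part is a unichain. We write $\mathit{Rec}\subseteq\mathit{Uni}$ for these sets of policies. The frequencies of a unichain policy are those of the reachable part.

**Definition 1.** Let $\mathcal X\subseteq\mathcal D$ be sets of policies. A formula $\phi$ *defines $\mathcal X$ within $\mathcal D$* if $\mathcal X$ is the set of policies in $\mathcal D$ that satisfy $\phi$.

### 2.2 Useful Facts

**(F1)** Almost every run enters a BSCC and then traverses every finite path of that BSCC. In a unichain, $\frac1k\sum_{t<k}Q^t$ converges to $\mathbf 1\nu$, and almost every trace contains each word $w$ with limiting frequency $\langle w\rangle$.

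**(F2)** Bisimilar states satisfy the same state formulas and give the same probability to every path formula. Each state is bisimilar to its class in the quotient chain [2, 3].

**(F3)** Fix a graph, a state $s$, and an LTL formula $\psi$ whose atoms denote fixed sets of states. On chains with exactly this graph, $\Pr_s(\psi)$ is a quotient of polynomials over $\mathbb Q$ in the entries of $Q$, with nonvanishing denominator. This follows by taking the product with a deterministic automaton [3] and applying Cramer's rule.

**(F4)** For real $n\times n$ matrices $Q_a$ and a column vector $\beta$, the vectors $Q_w\beta$ with $|w|<n$ span the same space as all vectors $Q_w\beta$. Indeed, as the length bound grows, the span increases strictly until it becomes constant. The same holds for row vectors.

**(F5)** (Amitsur–Levitzki [1].) All real square matrices $N_1,\dots,N_{2n}$ of a common dimension at most $n$ satisfy
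$$\sum_{\sigma}\operatorname{sgn}(\sigma)\,N_{\sigma(1)}\cdots N_{\sigma(2n)}=0,$$
where $\sigma$ ranges over the permutations of $\{1,\dots,2n\}$.

### 2.3 Semialgebraic Sets

A set of real vectors is *semialgebraic* if it is given by a Boolean combination of conditions $g>0$, where each $g$ is a polynomial with integer coefficients. By the Tarski–Seidenberg theorem, every set that is first-order definable in $(\mathbb R,+,\cdot,<)$ with rational constants is effectively semialgebraic, and the theory of this structure is decidable [4]. The sets $\mathit{Rec}$ and $\mathit{Uni}$ are semialgebraic, since membership depends only on which action probabilities are zero.

## 3 From Constraints to Formulas

### 3.1 Overview and Main Results

The first two theorems hold for every MDP and memory as in Section 2.1. All proofs are in Appendix B.

**Theorem 1 (Expressive completeness).** *A set $\mathcal X\subseteq\mathit{Rec}$ is definable in PCTL\* within $\mathit{Rec}$ if and only if it is semialgebraic and contains every recurrent policy that is bisimilar to one of its members.*

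**Theorem 2 (Frequencies).** *Suppose that $\mathcal X\subseteq\mathit{Uni}$ contains every unichain policy that has the same word frequencies as one of its members. The following are equivalent:*

1. *$\mathcal X$ is semialgebraic.*
2. *$\mathcal X$ is definable in PCTL\* within $\mathit{Uni}$.*
3. *$\mathcal X$ is definable by a flat formula within $\mathit{Uni}$.*

In both theorems the formula can be computed from the MDP, the memory and a semialgebraic description of $\mathcal X$. Its only probability operator is $\mathbf P_{>1/2}$.

For the third theorem, let $G$ be a finite directed graph in which every vertex has a successor and is reachable from an initial vertex. View $G$ as an MDP in which each vertex has its own atomic proposition and each edge is a deterministic action. Use a single mode, and let $\mathit{Pos}$ be the set of policies that give every edge positive probability.

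**Theorem 3 (Transient states).** *Suppose that some vertex of $G$ has at least two successors. The following are equivalent:*

1. *Every semialgebraic subset of $\mathit{Pos}$ is definable in PCTL\* within $\mathit{Pos}$.*
2. *Every such set is definable by a flat formula within $\mathit{Pos}$.*
3. *Exactly one edge leaves each non-bottom SCC, and the (then unique) BSCC contains a vertex with at least two successors.*

A policy in $\mathit{Pos}$ is bisimilar to no other policy. Hence any such graph with one BSCC that violates condition 3 shows that $\mathit{Rec}$ cannot be replaced by $\mathit{Uni}$ in Theorem 1.

The rest of this section describes the building blocks. They work uniformly for all chains with at most $n$ states. For policies we take $n=|M|\cdot|S|$.

### 3.2 Tossing a Coin

A state is *predictable* if all its runs have the same trace. Successors of predictable states are predictable. So in a BSCC either all states are predictable or none is, and we call the BSCC *predictable* or *noisy* accordingly.

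Von Neumann's coin uses the fact that $01$ and $10$ are equally likely. With hidden states, (F5) takes the place of this fact. LTL cannot divide a run into rounds by modular counting, so each toss must also be announced by a recognizable pattern. Put
$$\ell=n(n^2+1),\qquad T=2n\ell,\qquad R=T+2n.$$

- A *marker* is a word $x_0\cdots x_R$ such that, for some $1\le p\le n$, the word $x_0\cdots x_{R-1}$ has period $p$ and $x_R\ne x_{R-p}$.
- A *toss* is a concatenation of $2n$ pairwise distinct words of length $\ell$, called blocks. Its *parity* is the parity of the permutation that sorts the blocks lexicographically.
- A *trial* is a marker followed by a toss. It has the parity of its toss.

For $b\in\{0,1\}$, let $E_b$ say that a trial of parity $b$ starts at the current position. This is a Boolean circuit over the formulas $\mathbf X^ia$, of size polynomial in $n$ and $|AP|$. Define
$$\psi_0\oplus\psi_1:=\neg(E_0\vee E_1)\ \mathbf U\bigvee_{b\in\{0,1\}}\big(E_b\wedge\mathbf X^{R+1+T}\psi_b\big),\qquad \mathit{coin}:=\mathit{true}\oplus\mathit{false}.$$

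**Lemma 1.** *Consider a chain with at most $n$ states.*

*(a) If all BSCCs are noisy, then from every state a trial occurs almost surely, and the first trial has either parity with probability $1/2$.*

*(b) From a state of a predictable BSCC, $\mathit{coin}$ has probability $0$, and every path formula has probability $0$ or $1$.*

We say that $\psi$ *represents* the number $x$ in a chain if $\Pr_s(\psi)=(1+x)/2$ for every state $s$. In that case $\mathbf P_{>1/2}\psi$ says that $x>0$.

**Lemma 2.** *Let $\psi_1,\dots,\psi_k$ be path formulas and $c_1,\dots,c_k$ integers. For every sufficiently large $N$ there is a formula, built from the $\psi_i$ and $\mathit{true}$ by $\neg$ and $\oplus$, with the following property. In every chain with at most $n$ states and only noisy BSCCs, if each $\psi_i$ represents $x_i$, then the formula represents $2^{-N}\sum_ic_ix_i$. One such $N$ and formula can be computed in polynomial time.*

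### 3.3 Naming the Bisimilarity Classes

Suppose that state formulas $C_1,\dots,C_k$ partition the states of an irreducible chain, with empty blocks allowed. Partition refinement would split $C_i$ if its states differ in their probability of moving to $C_j$. No fixed threshold can do this for all chains, because the probabilities may be arbitrarily close. We instead compare the probability now with the probability at the next visit to $C_i$. Let
$$\psi=\mathbf XC_j,\qquad\psi'=\mathbf X\,\mathrm{at}_{C_i}\mathbf XC_j,$$
$$D_{ij}:=C_i\wedge\mathbf P_{>1/2}\Big((\psi\wedge\neg\psi')\vee\big((\psi\leftrightarrow\psi')\wedge\mathbf X\,\mathrm{at}_{C_i}\mathbf X\,\mathit{coin}\big)\Big).$$
The coin breaks ties after both experiments have finished.

The *candidates* for splitting $C_i$ are the formulas $D_{ij}$ for $j\le k$ and $C_i\wedge a$ for $a\in AP$. For such a candidate $D$ put
$$\mathit{split}(D):=\mathbf P_{>1/2}\mathbf FD\ \wedge\ \mathbf P_{>1/2}\mathbf F(C_i\wedge\neg D).$$
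Order the candidates of all blocks linearly. A *refinement round* adds the block
$$C_{k+1}:=\bigvee_D\Big(D\wedge\mathit{split}(D)\wedge\bigwedge_{D'<D}\neg\mathit{split}(D')\Big)$$
and then replaces each earlier $C_i$ by $C_i\wedge\neg C_{k+1}$. Start from $C_1=\mathit{true}$ and perform $n-1$ rounds.

**Lemma 3.** *The resulting formulas $C_1,\dots,C_n$ can be computed in time polynomial in $n$ and $|AP|$. In every irreducible chain with at most $n$ states, the nonempty sets among them list each bisimilarity class exactly once.*

### 3.4 Evaluating Polynomials

Let $\bar Q_{ij}$ be the probability of moving from a state of $C_i$ into $C_j$, and let it be $0$ if $C_i$ is empty. The monomial $\bar Q_{i_1j_1}\cdots\bar Q_{i_kj_k}$ is sampled by
$$\mathrm{at}_{C_{i_1}}\mathbf X\big(C_{j_1}\wedge\mathrm{at}_{C_{i_2}}\mathbf X(C_{j_2}\wedge\cdots\wedge\mathrm{at}_{C_{i_k}}\mathbf XC_{j_k})\big).\tag{1}$$
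For the empty monomial we use $\mathit{true}$. Lemma 2 combines these samples into polynomials.

**Lemma 4.** *For every integer polynomial $g$ in $n^2$ variables there is a formula $\mathit{pos}_g$ that holds in a state of an irreducible chain with at most $n$ states iff $g(\bar Q)>0$. It can be computed in time polynomial in $n$, $|AP|$ and the length of $g$, written as a sum of monomials with binary coefficients and unary exponents.*

### 3.5 Restarting the Chain

Let $\mathbb Q\langle\Sigma\rangle$ be the algebra of finite rational linear combinations of words, with concatenation as its product. We write $1$ for the empty word and extend $Q_w$ and $\langle w\rangle$ linearly. For a unichain with a chosen state $s$, put
$$[f]=\delta_sQ_f\mathbf 1,$$
where $\delta_s$ is the unit row vector of $s$. For a word, $[w]=\Pr_s(w)$.

When the BSCC is noisy, the coin lets a flat formula test the sign of $[f]$. It remains to turn a polynomial in the frequencies into one such linear expression. Let
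$$d=\sum_{a\in\Sigma}a-1,\qquad\text{so that}\qquad Q_d=Q-\mathrm{Id}.$$

**Definition 2.** A pair $(f,y)$ of elements of $\mathbb Q\langle\Sigma\rangle$ is *valid* at $s$ if $[f]\ne0$, $[fy]\ne0$, and
$$[fdv]=[fuydv]=[fudy]=0\quad\text{for all words $u,v$ of length less than $n$.}$$

Intuitively, $f$ replaces the initial state by the stationary distribution, and $y$ makes what precedes it independent of what follows. Both do so up to a nonzero factor.

**Lemma 5.** *(a) If $(f,y)$ is valid at a state of a unichain with at most $n$ states, then $\langle y\rangle\neq0$ and, for all words $w_1,\dots,w_k$,*
$$[f\,w_1y\,w_2y\cdots w_ky]=[f]\,\langle y\rangle^k\,\langle w_1\rangle\cdots\langle w_k\rangle.$$

*(b) From $n$ and $AP$ one can compute a finite list of pairs that contains a valid pair for every state of every unichain with at most $n$ states.*

Validity is a finite set of sign conditions, so a formula can test which pairs on the list it may use.

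**Lemma 6.** *For every integer polynomial $g$ in the frequencies of finitely many words, one can compute a flat formula $\mathit{freq}_g$ that holds in a state of a unichain with at most $n$ states iff $g>0$ in that chain.*

With one more operator, no assumption on the BSCCs is needed.

**Corollary 1.** *In every chain with at most $n$ states, $\mathbf P_{\sim z}\mathbf F\mathbf G\,\mathit{freq}_g$ holds iff the runs whose limiting word frequencies satisfy $g>0$ have probability ${\sim}\,z$.*

## 4 Conclusions and Future Work

On recurrent policies with a fixed memory, PCTL\* defines exactly the semialgebraic sets that respect bisimilarity. Thus a method that describes all solutions of a specification, as in [5], needs the full range of semialgebraic sets, already for the two-state MDP of Appendix A. Conversely, any synthesis procedure for PCTL\* with fixed memory also handles polynomial frequency constraints, by Corollary 1.

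Several questions remain open. We have polynomial bounds for Lemmas 3 and 4, but no explicit bound on the list in Lemma 5. The formulas of Lemma 3 have nesting depth linear in $n$, and we have not determined the least possible depth. Finally, Theorem 3 says when all semialgebraic sets are definable, but it does not describe the definable sets on the remaining graphs.

## A Example

Take the graph with vertices $a,b$ and all four edges, starting at $a$. A policy in $\mathit{Pos}$ is a pair $p=Q(a,a)$, $q=Q(b,b)$ in the open unit square. By Theorem 3, every semialgebraic subset of this square is defined by a flat formula.

Since the states are visible, two short words can serve as trials:
$$E_0=aaabaabab,\qquad E_1=aaababaab.$$
They contain the same transitions, and their occurrences cannot overlap. Each therefore comes first with probability $1/2$. Define $\oplus$ from these words, using $\mathbf X^9$. The formulas
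$$\mu_1=\mathrm{at}_a\mathbf Xa,\qquad\mu_2=\mathrm{at}_b\mathbf X(b\wedge\mathrm{at}_b\mathbf Xb)$$
have probabilities $p$ and $q^2$ from both states. Hence $\mathbf P_{>1/2}(\mu_1\oplus\neg\mu_2)$ defines the region $p>q^2$.

To see a restart, let $f=d(da-ad)$. The matrix $Q_d$ has rank one, so $Q_d^2=\tau Q_d$ for a scalar $\tau$. Consequently
$$Q_fQ_d=\tau Q_dQ_aQ_d-\tau Q_dQ_aQ_d=0.$$
Direct calculation gives $[f]=(1-p)(2-p-q)$ and $[fa]=(1-p)(1-q)$. Their quotient is the frequency of $a$. So this frequency exceeds $1/3$ iff $[3fa-f]>0$, which is a linear condition on the probabilities of finitely many prefixes.

## B Proofs

### B.1 The Coin

**Proof of Lemma 1.** *Spacing.* Let $x_0\cdots x_R$ be a marker, with $p$ as in its definition. Its suffix $x_{R-2n}\cdots x_R$ has no period $q\le n$, since otherwise
$$x_R=x_{R-q}=x_{R-q-p}=x_{R-p}.$$
If a second marker started between $1$ and $T$ positions later, its first $R$ letters would cover this suffix. Hence the starting positions of two markers in a trace differ by more than $T$.

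*Part (b).* A state of a predictable BSCC lies on a cycle of length at most $n$. Its only trace therefore has a period at most $n$ and contains no marker. Having the same trace is a bisimulation on this BSCC, and each state of the quotient has only one run. By (F2), all path formulas have probability $0$ or $1$.

*Trials occur.* Write $s\equiv_kt$ if the traces of all runs from $s$ and from $t$ begin with one and the same word of length $k+1$. These relations decrease with $k$. Moreover, $s\equiv_{k+1}t$ iff $L(s)=L(t)$ and $s'\equiv_kt'$ whenever each of $s',t'$ is a successor of $s$ or of $t$. Thus the relations are constant from $k=n^2$ on, and $s\equiv_{n^2}s$ implies that $s$ is predictable.

Every state of a noisy BSCC can therefore emit at least two words of length $n^2+1$. By concatenation, it can emit at least $2^n\ge2n$ words of length $\ell$. Choosing an unused block $2n$ times shows that it can emit a toss.

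Now let $s$ be a state of this BSCC, on a cycle of length $p\le n$ with label word $u$. Go round the cycle $R$ times, then follow a run from $s$ whose trace is not $u^\omega$. The first letter at which the whole trace departs from $u^\omega$ ends a marker. From the next state, continue with a toss. So every noisy BSCC contains a path labelled by a trial. If all BSCCs are noisy, (F1) shows that a trial occurs almost surely.

*Fairness.* Let $Z_b$ be the set of tosses of parity $b$. Group the tosses by their set of blocks and apply (F5) to each group. This gives
$$\sum_{z\in Z_0}Q_z=\sum_{z\in Z_1}Q_z.\tag{2}$$
Let $Y_i$ be the set of words of length $i+R+1$ that end with a marker and contain no trial. We claim that the first trial of a trace starts at $i$ and has parity $b$ iff the trace has a prefix in $Y_iZ_b$. The forward implication is immediate. Conversely, given such a prefix, an earlier trial would start before position $i-T$, by spacing. It would then lie inside the word from $Y_i$, which is excluded.

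The event in the claim thus has probability
$$\delta_s\Big(\sum_{w\in Y_i}Q_w\Big)\Big(\sum_{z\in Z_b}Q_z\Big)\mathbf 1.$$
By (2), this does not depend on $b$. Summing over $i$ proves (a). ∎

**Proof of Lemma 2.** The formula $\mathit{true}$ represents $1$, and negation changes the sign. By Lemma 1(a) and the strong Markov property after the first trial, $\oplus$ takes the average of the represented numbers. In particular, $\mathit{coin}$ represents $0$, and $\psi\mapsto\psi\oplus\mathit{coin}$ halves.

Expand the $c_i$ in binary. After padding with zeros, $\sum_ic_ix_i$ is a sum of $2^a$ terms, each of which is $0$ or $\pm2^ex_i$ with $0\le e\le b$. Here $2^a$ and $b$ are polynomial in the input length. Represent $2^{-b}$ times each term by negating and halving, and average the terms along a complete binary tree. This gives $N=a+b$. Further halving gives every larger $N$. ∎

### B.2 Expressive Completeness

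**Proof of Lemma 3.** Each round adds polynomially many subformulas. For correctness, fix a round, a nonempty block $C_i$, and a block $C_j$. For $s\in C_i$ let $h(s)=\Pr_s(\psi)$. Let $\tau\ge1$ be the time of the next visit to $C_i$, and let $H(s,t)$ be the probability that this visit is to $t$. Since the chain is irreducible, $H$ is an irreducible stochastic matrix on $C_i$. Also $\Pr_s(\psi')=(Hh)(s)$. We claim that
$$D_{ij}=\{s\in C_i\mid h(s)>(Hh)(s)\}.\tag{3}$$

Suppose that the chain is noisy. Both $\psi$ and $\psi'$ are determined by the states up to time $\tau+1$, which is when $\mathit{coin}$ is evaluated. By the strong Markov property, the path formula in $D_{ij}$ has probability
$$\Pr\nolimits_s(\psi\wedge\neg\psi')+\tfrac12\Pr\nolimits_s(\psi\leftrightarrow\psi')=\tfrac12+\tfrac12\big(\Pr\nolimits_s(\psi)-\Pr\nolimits_s(\psi')\big).$$
If the chain is predictable, then by Lemma 1(b) it has probability $1$ when $\Pr_s(\psi)=1$ and $\Pr_s(\psi')=0$, and probability $0$ otherwise. This proves (3) in both cases.

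Suppose that $h$ is not constant. By irreducibility of $H$, some state where $h$ is maximal has an $H$-successor where $h$ is smaller. That state belongs to $D_{ij}$. No state where $h$ is minimal belongs to $D_{ij}$. So $D_{ij}$ is a nonempty proper subset of $C_i$.

By (F1), $\mathit{split}(D)$ holds everywhere if $D$ is a nonempty proper subset of its block, and nowhere otherwise. A round therefore splits exactly one block, if any candidate can. If none can, then labels and probabilities of moving into blocks are constant on each block, so the partition is a bisimulation.

By (F2), blocks are always unions of bisimilarity classes. Hence a round without a split has reached the bisimilarity partition, and later rounds preserve it. If all $n-1$ rounds split, there are $n$ singleton blocks, and again these are the bisimilarity classes. ∎

**Proof of Lemma 4.** Let $\mu$ be formula (1), and let $m$ be the value of its monomial. By Lemma 3, (F1) and the strong Markov property, $\Pr_s(\mu)=m$ for every $s$. In a noisy chain, $\mu\oplus\mathit{true}$ therefore represents $m$. Lemma 2 gives a formula $\psi_g$ that represents $2^{-N}g(\bar Q)$. So $\mathbf P_{>1/2}\psi_g$ is correct on noisy chains.

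In a predictable chain, each $\bar Q_{ij}$ is $0$ or $1$, and it is $1$ iff $\mathbf P_{>1/2}\,\mathrm{at}_{C_i}\mathbf XC_j$ holds. A Boolean circuit of polynomial size decides $g(\bar Q)>0$ from these bits. Finally, $\mathbf P_{>1/2}\neg\mathit{coin}$ holds exactly in the predictable case, so it selects between the two formulas. ∎

The easy direction of our theorems is standard. We include it so that the proofs do not depend on a particular synthesis algorithm.

**Lemma 7.** *The policies that satisfy a given formula $\phi$ form a semialgebraic set.*

*Proof.* Choose a graph on $M\times S$ and assign a set of states to each state subformula of $\phi$. Consider the policies that induce this graph and for which each assigned set is correct, given the sets assigned to smaller subformulas. By (F3), they form a semialgebraic set. Take the union over the finitely many choices that put the initial state in the set assigned to $\phi$. ∎

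**Proof of Theorem 1.** Necessity follows from Lemma 7 and (F2).

For sufficiency, consider a triple $(I,i,\lambda)$ with $i\in I\subseteq\{1,\dots,n\}$ and $\lambda\colon I\to\Sigma$. Let $\mathcal Y_{I,i,\lambda}$ be the set of stochastic matrices $Q'$ on $I$ such that state $i$ of $(I,Q',\lambda)$ is bisimilar to the initial state of some policy in $\mathcal X$.

Bisimilarity is a finite disjunction, over equivalence relations on the disjoint union of the state sets, of systems of linear equations. By Tarski–Seidenberg, $\mathcal Y_{I,i,\lambda}$ is thus effectively a Boolean combination of conditions $g>0$. Replace each of them by $\mathit{pos}_g$ to obtain $\phi_{I,i,\lambda}$, and let
$$\phi=\bigvee_{(I,i,\lambda)}\Big(C_i\wedge\bigwedge_{j\in I}\mathbf P_{>1/2}\mathbf F\big(C_j\wedge\lambda(j)\big)\wedge\bigwedge_{j\notin I}\neg\mathbf P_{>1/2}\mathbf FC_j\wedge\phi_{I,i,\lambda}\Big).$$
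For a recurrent policy, exactly one triple satisfies the first three conjuncts, namely the triple that describes its quotient under Lemma 3. By Lemma 4, the policy satisfies $\phi$ iff its quotient matrix lies in $\mathcal Y_{I,i,\lambda}$. This means that the policy is bisimilar to a member of $\mathcal X$, which by assumption is equivalent to being in $\mathcal X$. ∎

### B.3 Frequencies

An *$n$-system* consists of a real row vector $\alpha$, real $n\times n$ matrices $Q_a$ for $a\in\Sigma$, and a real column vector $\beta$ with $Q_d\beta=0$. No positivity is required, and smaller systems are padded with zeros. The *series* of the system is the linear map $\lambda(f)=\alpha Q_f\beta$.

**Lemma 8.** *There is a finite set $\mathcal F_n\subseteq\mathbb Q\langle\Sigma\rangle$ such that, for every $n$-system with $\lambda\ne0$, some $f\in\mathcal F_n$ satisfies*

1. *$\lambda(ufdv)=0$ for all words $u,v$, and*
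2. *$\lambda(fv)\ne0$ for some word $v$.*

*Proof.* Let $Z$ be any nonempty set of $n$-systems with nonzero series. We first find an $f$ that satisfies condition 1 throughout $Z$ and condition 2 somewhere in $Z$. Put
$$I=\{f\mid\lambda(ufv)=0\text{ on }Z\text{ for all words }u,v\},$$
$$J=\{f\mid\lambda(uf)=0\text{ on }Z\text{ for all words }u\}.$$
Then $I$ is a two-sided ideal, $1\notin I$, and $I\subseteq J$. Moreover, $fd\in J$ for every $f$.

Let $W_t$ be the span of the words of length at most $t$. Let $i(t)$ and $j(t)$ be the dimensions over $\mathbb Q$ of $W_t/(I\cap W_t)$ and $W_t/(J\cap W_t)$. Evaluation at matrices of independent indeterminates is a linear map whose kernel lies in $I$. Counting monomials in the entries gives
$$i(t)\le n^2(t+1)^{|\Sigma|n^2}.\tag{4}$$
Let $c$ be the number of words of length less than $n$. By (F4), the linear map $f\mapsto(fv+J)_{|v|<n}$ has kernel $I$. Hence
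$$i(t)\le c\,j(t+n).\tag{5}$$

Suppose that $fd\in I$ always implies $f\in I$. Then right multiplication by $d$ embeds $W_t/(I\cap W_t)$ into $(J\cap W_{t+n})/(I\cap W_{t+n})$. The latter space has dimension $i(t+n)-j(t+n)$. With (5), we obtain
$$i(t+n)\ge(1+1/c)\,i(t)\quad\text{for all }t.$$
Since $i(0)=1$, this contradicts (4). So there is $f_0\notin I$ with $f_0d\in I$. Choose words $u_0,v_0$ with $\lambda(u_0f_0v_0)\ne0$ somewhere in $Z$. Then $f=u_0f_0$ is as required.

Now let $Z_0$ be the set of all $n$-systems with nonzero series. While $Z_k$ is nonempty, choose $f_k$ for it as above, and put
$$Z_{k+1}=\{\text{systems in }Z_k\mid\lambda(f_kv)=0\text{ for all words }v\}.$$
These sets decrease strictly, and they are cut out of $Z_0$ by polynomial equations in the entries of the system. By Hilbert's basis theorem the process stops, necessarily with the empty set. The element $f_k$ satisfies both conditions on $Z_k\setminus Z_{k+1}$. Let $\mathcal F_n$ consist of the $f_k$. ∎

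**Proof of Lemma 5.** In a unichain, every row vector $\xi$ and column vector $\zeta$ satisfy
$$\xi Q_dQ^t\zeta=0\text{ for all }t\ge0\quad\Longrightarrow\quad\xi\zeta=(\xi\mathbf 1)(\nu\zeta).\tag{6}$$
Indeed, the premise says that $\xi Q^t\zeta$ does not depend on $t$, and we can average using (F1). Note that $Q^t=Q_{(d+1)^t}$, and that this matrix commutes with $Q_d$.

(a) By (F4), the equations of Definition 2 hold for all words, and hence for all $u,v\in\mathbb Q\langle\Sigma\rangle$. Applying (6) to $\xi=\delta_sQ_f$ and $\zeta=Q_v\mathbf 1$ gives
$$[fv]=[f]\langle v\rangle\quad\text{for all }v.\tag{7}$$
As $[f]\ne0$, the remaining conditions become $\langle y\rangle\ne0$ and $\langle uydv\rangle=\langle udy\rangle=0$. Two further applications of (6) give $\langle uyv\rangle=\langle uy\rangle\langle v\rangle$ and $\langle uy\rangle=\langle u\rangle\langle y\rangle$. Induction on $k$, together with (7), proves the claim.

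(b) We apply Lemma 8 to three systems.

- The system $(\delta_s,(Q_a),\mathbf 1)$ gives $f\in\mathcal F_n$ with $[fdv]=0$ for all $v$. So (7) holds, and condition 2 forces $[f]\ne0$.
- The system $(\nu,(Q_a),\mathbf 1)$ gives $h\in\mathcal F_n$ with $\langle uhdv\rangle=0$ for all $u,v$. In the same way, $\langle h\rangle\ne0$.
- The transposed system $(\mathbf 1^{\top},(Q_a^{\top}),\nu^{\top})$ gives, after reversing all words, an element $h'$ with $\langle udh'v\rangle=0$ for all $u,v$ and $\langle uh'\rangle\ne0$ for some $u$. By (6), $\langle uh'\rangle=\langle u\rangle\langle h'\rangle$, so $\langle h'\rangle\ne0$.

The averages of $\langle h'(d+1)^th\rangle$ converge to $\langle h'\rangle\langle h\rangle\ne0$. Hence $\langle h'wh\rangle\ne0$ for some word $w$, and by (F4) we can take $|w|<n$. Put $y=h'wh$. Then $\langle y\rangle\neq0$ and $\langle uydv\rangle=\langle udy\rangle=0$ for all $u,v$. By (7), the pair $(f,y)$ is valid.

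Only finitely many pairs arise in this way, so a suitable list exists. That a given finite list is suitable is a first-order sentence over the reals, since there are finitely many labelled graphs with at most $n$ states. We can therefore enumerate lists until a suitable one is found. ∎

**Proof of Lemma 6.** Suppose first that the BSCC is noisy, and let $r\in\mathbb Q\langle\Sigma\rangle$. Using $[w]=\sum_a[wa]$, write a positive multiple of $[r]$ as $\sum_{|w|=t}c_w[w]$, with integers $c_w$ that depend only on $r$. Lemma 2 gives LTL formulas $\chi_w$ representing $2^{-N}c_w$, with a common $N$. Then
$$\Pr\nolimits_s\Big(\bigvee_{|w|=t}(w\wedge\mathbf X^t\chi_w)\Big)=\tfrac12+2^{-N-1}\sum_{|w|=t}c_w[w].$$
So a flat formula expresses $[r]>0$. Applying this also to $-r$, we can express every sign condition on $[r]$, and hence the validity of a given pair.

Let $k\ge\deg g$ be even. For a pair $(f,y)$ on the list of Lemma 5(b), obtain $r_g$ from $g$ by replacing each monomial $\langle w_1\rangle\cdots\langle w_j\rangle$ with $w_1y\cdots w_jy\,y^{k-j}$. If the pair is valid, then Lemma 5(a) and $\langle1\rangle=1$ give
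$$[fr_g]=[f]\,\langle y\rangle^k\,g,\qquad\langle y\rangle^k>0.$$
Thus $g>0$ iff some pair on the list is valid and gives $[fr_g]$ the same sign as $[f]$. Let $\phi_g$ be a flat formula that says so.

To cover predictable BSCCs, put for each word $u$ with $1\le|u|\le n$
$$\mathit{ends}_u:=\mathbf P_{>1/2}\,\mathbf F\Big(u\wedge\mathbf G\bigwedge_{a\in AP}(a\leftrightarrow\mathbf X^{|u|}a)\Big).$$
If the BSCC is predictable, then some $\mathit{ends}_u$ holds. Whenever $\mathit{ends}_u$ holds, (F1) shows that the frequencies of the chain are those of $u^\omega$, which are computable rationals. Let $U$ be the set of those $u$ whose frequencies make $g$ positive. The required formula is
$$\mathit{freq}_g:=\bigvee_{u\in U}\mathit{ends}_u\ \vee\ \Big(\phi_g\wedge\bigwedge_{1\le|u|\le n}\neg\mathit{ends}_u\Big).\qquad∎$$

**Proof of Corollary 1.** Each BSCC is itself a unichain, and the truth of a formula at its states does not depend on the rest of the chain. By Lemma 6, $\mathit{freq}_g$ holds in all of its states if its frequencies satisfy $g>0$, and in none otherwise. By (F1), almost every run enters a BSCC and has the frequencies of that BSCC. ∎

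**Proof of Theorem 2.** Condition 3 implies condition 2, which implies condition 1 by Lemma 7.

Assume condition 1. Let $\Phi$ map each unichain policy to the vector $(\langle w\rangle)_{|w|<2n}$. The difference between the frequencies of two policies has the form $\alpha Q_w\beta$ with block diagonal matrices of dimension at most $2n$. By (F4), $\Phi$ therefore determines all frequencies, and so $\mathcal X=\Phi^{-1}(\Phi(\mathcal X))$.

The graph of $\Phi$ is semialgebraic, since $\nu$ is the unique stationary distribution on the reachable states. Hence $\Phi(\mathcal X)$ is effectively a Boolean combination of conditions $g>0$. Replacing each of them by $\mathit{freq}_g$ gives condition 3. ∎

### B.4 Transient States

We identify a policy in $\mathit{Pos}$ with its matrix $Q$, and let $n$ be the number of vertices of $G$.

**Lemma 9.** *Let $Q^{(t)}\in\mathit{Pos}$ for $t$ in an open interval. Suppose that the entries of $Q^{(t)}$ are rational functions of $t$ over $\mathbb Q$, not all constant. Suppose also that, for every vertex $s$ and LTL formula $\psi$, the function $t\mapsto\Pr^{(t)}_s(\psi)$ is constant or strictly monotone. Then some semialgebraic subset of $\mathit{Pos}$ is not definable within $\mathit{Pos}$.*

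*Proof.* Choose conjugate quadratic irrationals $t_0\ne t_1$ in the interval. We show by induction that the set of vertices satisfying any given state formula is constant for $t$ near $t_0$.

Only the case $\mathbf P_{\sim z}\psi$ needs an argument. Near $t_0$, the maximal state subformulas of $\psi$ denote fixed sets of vertices. Replace them by disjunctions of vertex names to obtain an LTL formula $\psi'$. By (F3), $r(t)=\Pr^{(t)}_s(\psi')$ is a rational function over $\mathbb Q$ without poles in the interval. If $r(t_0)\ne z$, the comparison with $z$ is locally constant by continuity. If $r(t_0)=z$, then conjugation gives $r(t_1)=z$. So $r$ is not strictly monotone and must be constant. This completes the induction.

The singleton $\{Q^{(t_0)}\}$ is semialgebraic because its entries are algebraic. Some entry is a nonconstant rational function, so $Q^{(t)}\ne Q^{(t_0)}$ for all $t\ne t_0$ close enough to $t_0$. Hence no formula defines this singleton. ∎

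**Proof of Theorem 3.** Condition 2 clearly implies condition 1.

*Condition 3 implies condition 2.* The SCCs form a line $B_1,\dots,B_r,B$, where $B$ is the BSCC and is noisy. Let $b_i$ be the source of the edge leaving $B_i$. From every vertex of $B_1\cup\dots\cup B_i$, the vertex $b_i$ is reached almost surely.

It suffices to define $g>0$ for an integer polynomial $g$. Eliminate the variables of the edges between SCCs, using the fact that rows sum to $1$. Then write $g=\sum_jm_jg_j$, where each $m_j$ is a monomial in the edges inside $B_1,\dots,B_r$ and each $g_j$ is a polynomial in the edges of $B$.

Let $k\ge\deg g$. List every edge inside $B_1,\dots,B_r$ exactly $k$ times, in the order of the components. For an edge $e$ inside $B_i$, fix a possibly empty path $\rho_e$ within $B_i$ from $b_i$ to the source of $e$. Let $\theta_j$ be the LTL formula that does the following for each entry $e$ of the list in turn:

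- Wait until the run is at $b_i$, and then require it to follow $\rho_e$.
- If this entry is among the first $\deg_e m_j$ copies of $e$, also require it to take $e$ next.

Every wait ends almost surely. So $\theta_j$ has probability $\kappa m_j$ from the initial vertex, where $\kappa>0$ is the product of the $k$th powers of the probabilities of the paths $\rho_e$. The factor $\kappa$ does not depend on $j$. The truth of $\theta_j$ is settled by the time the run enters $B$.

For each set $J$ of indices, construct an LTL formula $\psi_J$ that represents $2^{-N}\sum_{j\in J}g_j$ in the chain $B$, with a common $N$. This is done as in Lemma 4, with vertex names in place of the $C_i$. By the strong Markov property, the LTL formula
$$\bigvee_J\Big(\bigwedge_{j\in J}\theta_j\wedge\bigwedge_{j\notin J}\neg\theta_j\wedge\mathrm{at}_B\,\psi_J\Big)$$
has probability
$$\tfrac12+2^{-N-1}\sum_j\Pr(\theta_j)\,g_j=\tfrac12+2^{-N-1}\kappa g.$$
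Prefixing it with $\mathbf P_{>1/2}$ defines $g>0$.

*Condition 1 implies condition 3.* Suppose that condition 3 fails. We construct a family as in Lemma 9.

*Case 1: some SCC is left by two distinct edges $e,e'$.* We use a Doob transform. Fix a rational $Q\in\mathit{Pos}$. A run traverses $e$ at most once. Let $\Omega$ be the event that it does so. For $t>0$ put
$$h_t(s)=1+(t-1)\Pr\nolimits_s(\Omega),\qquad Q^{(t)}(u,v)=Q(u,v)\,\frac{h_t(v)}{h_t(u)}\cdot\begin{cases}t&\text{if }(u,v)=e,\\1&\text{otherwise.}\end{cases}$$
Give a run weight $t$ if it lies in $\Omega$ and weight $1$ otherwise. Then $h_t(s)$ is the expected weight from $s$. Conditioning on the first step shows that $Q^{(t)}$ is stochastic. The factors $h_t$ telescope along paths, so
$$\Pr\nolimits^{(t)}_s(W)=\frac{\Pr_s(W\setminus\Omega)+t\Pr_s(W\cap\Omega)}{h_t(s)}$$
for all cylinder sets $W$, and hence for all measurable $W$. This is a quotient of affine functions without a pole in $(0,\infty)$, so it is constant or strictly monotone. At the source $u$ of $e$ we have $0<\Pr_u(\Omega)<1$, because of $e'$. Thus $\Pr_u^{(t)}(\Omega)$ is not constant, and neither is $Q^{(t)}$.

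*Case 2: exactly one edge leaves each non-bottom SCC, and every vertex of the BSCC $B$ has one successor.* At each vertex $u\notin B$, choose a *main* edge that decreases the distance to $B$. Call its other $c_u<n$ edges *side* edges. By the hypothesis of the theorem, some side edge exists. For $0<t<1/(4n^2)$, give each side edge probability $t$ and the main edge at $u$ probability $1-c_ut$.

Almost every run from $s$ reaches $B$, and it is determined by its path up to that point. If this path has $a\ge1$ side edges, then it has at most $(a+1)n\le2an$ main edges. Its probability is $t^a$ times a factor $1-c_ut$ for each main edge. Since $c_u/(1-c_ut)\le2n$, the logarithmic derivative of this probability is at least
$$a/t-4an^2>0.$$
So each such run has strictly increasing probability.

Exactly one run from $s$ uses no side edge, and one of $\psi,\neg\psi$ is false on it. The probability of that formula is a convergent, possibly empty, sum of strictly increasing functions. Hence $\Pr^{(t)}_s(\psi)$ is constant or strictly monotone.

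In both cases, Lemma 9 shows that condition 1 fails. ∎

## References

1. S. A. Amitsur and J. Levitzki. Minimal identities for algebras. *Proc. Amer. Math. Soc.* 1, 1950.
2. A. Aziz, V. Singhal, F. Balarin, R. K. Brayton, and A. L. Sangiovanni-Vincentelli. It usually works: The temporal logic of stochastic systems. *CAV*, 1995.
3. C. Baier and J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.
4. S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer, 2006.
5. P. Baumgartner, S. Thiébaux, and F. Trevizan. Tableaux for policy synthesis for MDPs with PCTL\* constraints. *TABLEAUX*, 2017. Long version: arXiv:1706.10102.
6. M. Blum. Independent unbiased coin flips from a correlated biased source: A finite state Markov chain. *Combinatorica* 6, 1986.
7. V. Chonev. Reachability in augmented interval Markov chains. *Reachability Problems*, 2019.
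8. C. Daws. Symbolic and parametric model checking of discrete-time Markov chains. *ICTAC*, 2004.
9. P. Elias. The efficient construction of an unbiased random sequence. *Ann. Math. Statist.* 43, 1972.
10. V. Forejt and J. Krčál. On frequency LTL in probabilistic systems. arXiv:1501.05561, 2015.
11. S. Junges, J.-P. Katoen, G. A. Pérez, and T. Winkler. The complexity of reachability in parametric Markov decision processes. *J. Comput. Syst. Sci.* 119, 2021.
12. G. R. Krause and T. H. Lenagan. *Growth of Algebras and Gelfand–Kirillov Dimension*, revised edition. AMS, 2000.
13. J. Křetínský. LTL-constrained steady-state policy synthesis. *IJCAI*, 2021.
14. K. G. Larsen and A. Skou. Bisimulation through probabilistic testing. *Inf. Comput.* 94, 1991.
15. Y. Li, W. Liu, A. Turrini, E. M. Hahn, and L. Zhang. An efficient synthesis algorithm for parametric Markov chains against linear time properties. arXiv:1605.04400, 2016.
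16. L. Lovász and P. Winkler. Exact mixing in an unknown Markov chain. *Electron. J. Combin.* 2, 1995.
17. F. Moller and A. Rabinovich. On the expressive power of CTL\*. *LICS*, 1999.
18. E. Mossel and Y. Peres. New coins from old: Computing with unknown bias. *Combinatorica* 25, 2005. arXiv:math/0304143.
19. M. Navascués and T. Vértesi. Bond dimension witnesses and the structure of homogeneous matrix product states. arXiv:1509.04507, 2015.
20. J. von Neumann. Various techniques used in connection with random digits. *NBS Applied Mathematics Series* 12, 1951.
21. R. Paes Leme and J. Schneider. Note on finite-automata Bernoulli factories for rational functions. arXiv:2606.29595, 2026.
22. P. Wild, L. Schröder, D. Pattinson, and B. König. A van Benthem theorem for quantitative probabilistic modal logic. arXiv:1810.04722, 2018.
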